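# A short proof of a corrected limit theorem for the local within estimator in fixed-effect panel data models

Claude

*Autonomous unpublished manuscript*

*AMS 2010 subject classifications:* primary 62G08; secondary 62G20, 60F05

*Keywords:* Fixed effects; Local linear estimation; Local within-transformation; Panel data; Strong mixing

**ABSTRACT**

This paper revisits the theorem of Lee, Mukherjee and Ullah (2019) on the bias, variance and asymptotic normality of the local within estimator of a marginal effect. The theorem is false as printed: its bias formula omits terms, and its normal limit can fail when only the covariates are mixing. A corrected version is derived from one covariance inequality, without blocking and without expanding random denominators. The original variance formula and a corrected bias expansion hold under the original assumptions, with their bounds read as uniform. If the mixing condition also covers the errors, the estimator is asymptotically normal about a nonrandom centre, with the original rate and variance and no restriction on $n/T$. Three counterexamples show why the corrections are needed.

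## 1. Introduction

Kernel estimation of a panel regression has to deal with one nuisance parameter per individual; see, e.g., [6,16]. Lee, Mukherjee and Ullah [10] remove these fixed effects by subtracting kernel-weighted time averages, and then estimate the gradient of the regression function by weighted least squares. Their main result, Theorem 1, gives the conditional bias, the conditional variance and a normal limit as the number of individuals $n$ and the number of periods $T$ both grow.

That theorem cannot be proved as printed. For the regression function $m(v)=v^3$ at the origin, its leading bias term is zero, whereas the true bias is of exact order $h^2$ in the bandwidth $h$. Its assumptions also allow errors for which the normalized estimator tends to zero in probability.

In this paper, we correct the statement and give a short proof, keeping multivariate covariates, general bandwidth matrices and the original mixing rate. There are two corrections. The bias gains two explicit terms and an incidental parameter remainder. For the normal limit only, mixing is required of the covariates and errors jointly. In return, the block-length condition of [10] is dropped.

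The proof in [10] replaces each individual's random denominator by its limit and then bounds double and triple sums over time. It imports its central limit theorem from the blocking argument of Masry and Fan [12] and a panel extension [9]. We use instead an exact identity, which compares the within weights with weights centred at a constant. One covariance inequality then controls the difference and also gives the central limit theorem. The only results quoted are the mixing inequality for bounded variables and Lyapunov's theorem for independent variables.

Several ingredients have precedents. Comparing a characteristic function with a product by telescoping goes back at least to Newman [13]. Our use of it is closest to Lemma 3 of Bardet et al. [1] and to the Lindeberg arguments in [3,4,14]. The two explicit terms added to the bias are familiar from local linear derivative estimation without fixed effects [11,15]. Chen [2] studies a quantile analogue under serial independence and finds an incidental parameter bias at boundary points. Central limit theorems are known to fail for some uncorrelated stationary sequences [7,8], and our second example adapts a sequence from [8].

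Section 2 sets up the estimator, Section 3 states the theorem, and Section 4 presents the counterexamples. Section 5 concludes. The proofs are in the Appendix.

## 2. Local within estimation and its weights

The model is

$$y_{i,t}=m(X_{i,t})+\eta_i+u_{i,t},\qquad i\in\{1,\dots,n\},\quad t\in\{1,\dots,T\},$$

with $X_{i,t}\in\mathbb R^d$. We fix an interior point $x$ of the support of $X_{i,t}$ and write $\mathcal D_g$ and $\mathcal H_g$ for the gradient and Hessian of a function $g$ at $x$. The target is $\mathcal D_m$.

Let $K$ be a kernel, and let $H$ be a bandwidth matrix with determinant $|H|$ and spectral norm $h$. Put

$$\lambda=T|H|,\qquad N=n\lambda,\qquad Z_{i,t}=H^{-1}(X_{i,t}-x),\qquad K_{i,t}=K(Z_{i,t}).$$

Let $S_i=\sum_tK_{i,t}$ and $w_{i,t}=K_{i,t}/S_i$, with $w_{i,t}=0$ if $S_i=0$. The estimator of [10] is

$$\hat\beta=\Big(\sum_{i,t}K_{i,t}X^*_{i,t}X_{i,t}^{*\top}\Big)^{-1}\sum_{i,t}K_{i,t}X^*_{i,t}y^*_{i,t},$$

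where $X^*_{i,t}=X_{i,t}-\sum_sw_{i,s}X_{i,s}$ and $y^*_{i,t}$ is defined in the same way. We set $\hat\beta=0$ if the inverse does not exist. This event depends only on the covariates, and its probability will be seen to vanish.

The within weights $a_{i,t}=K_{i,t}H^{-1}X^*_{i,t}$ sum to zero over $t$, so they remove every term that is constant in $t$. With $r(z)=m(x+Hz)-m(x)-\mathcal D_m^\top Hz$, this gives

$$H(\hat\beta-\mathcal D_m)=A^{-1}(b+e),\tag{1}$$

where

$$A=\frac1N\sum_{i,t}a_{i,t}Z_{i,t}^\top,\qquad b=\frac1N\sum_{i,t}a_{i,t}\,r(Z_{i,t}),\qquad e=\frac1N\sum_{i,t}a_{i,t}u_{i,t}.$$

Now centre $Z_{i,t}$ at the constant $\mu=E(K_{i,t}Z_{i,t})/E(K_{i,t})$ instead of at its local time average. Let

$$a^0_{i,t}=K_{i,t}(Z_{i,t}-\mu),\qquad D_i=\sum_ta^0_{i,t}.$$

Then $E(D_i)=0$, and we have the identity

$$a_{i,t}=a^0_{i,t}-w_{i,t}D_i.\tag{2}$$

The random denominator $S_i$ enters (2) only through nonnegative weights whose sum is at most one. This is why it never has to be expanded.

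## 3. Statistical properties

Write $X_i=(X_{i,1},\dots,X_{i,T})$ and $\mathbf X=(X_1,\dots,X_n)$. Let $\alpha(\ell)$ be the supremum of $|\Pr(F\cap G)-\Pr(F)\Pr(G)|$ over all $i$, all $F\in\sigma(X_{i,t}:t\le0)$ and all $G\in\sigma(X_{i,t}:t\ge\ell)$.

**Assumption A.**

1. The processes $(X_{i,t},u_{i,t})_t$ are stationary and independent across $i$, and $\sum_\ell\ell\,\alpha(\ell)^{1-2/\delta}<\infty$ for some $\delta>2$.
2. The $X_{i,t}$ have a common density $f$ with $f(x)>0$. Both $m$ and $f$ are twice continuously differentiable near $x$. The densities of $(X_{i,s},X_{i,t})$, $s\ne t$, are uniformly bounded near $(x,x)$.
3. Given $X_i$, the errors $u_{i,1},\dots,u_{i,T}$ have mean zero, are uncorrelated and have uniformly bounded fourth moments. Moreover, $E(u_{i,t}^2\mid X_{i,t})=\sigma^2(X_{i,t})$, where $\sigma^2$ is positive and continuous at $x$.
4. $K$ is a bounded, compactly supported probability density, and $\int z_1^{c_1}\cdots z_d^{c_d}K(z)\,dz=0$ whenever one of the nonnegative integers $c_j$ is odd.
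5. $H$ is symmetric and positive definite, with $h\to0$ and $\lambda\to\infty$ as $n,T\to\infty$.

**Assumption B.** The mixing condition in Assumption A also holds when $\alpha$ is defined from $(X_{i,t},u_{i,t})$ in place of $X_{i,t}$.

Assumption A follows from the assumption of the same name in [10]. Here, as usual, we read its bounds as uniform in the indices and its independence across individuals as joint in the covariates and errors. We do not need its condition (ii) on the fixed effects, its block-length condition (viii), or moments beyond the fourth. Assumption B is not listed in [10], but joint mixing is a hypothesis of the theorem of [12] that is invoked there.

Let $\kappa_{2j}=\int zz^\top K^j(z)\,dz$ for $j\in\{1,2\}$, and let $\varphi_4=\int zz^\top(z^\top H\mathcal H_mHz)K(z)\,dz$. The variance and bias printed in [10] are

$$V=\frac{\sigma^2(x)}{f(x)}\kappa_{21}^{-1}\kappa_{22}\kappa_{21}^{-1},\qquad B_0=\frac1{2f(x)}H^{-1}\kappa_{21}^{-1}\varphi_4H\mathcal D_f.$$

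The corrected leading bias is

$$B=B_0-\frac{\operatorname{tr}(\kappa_{21}H\mathcal H_mH)}{2f(x)}\mathcal D_f+H^{-1}\kappa_{21}^{-1}\int z\,r(z)K(z)\,dz.\tag{3}$$

We also define the nonrandom vector $B_{n,T}=H^{-1}(EA)^{-1}Eb$.

**Theorem 1.** *Under Assumption A, as $n,T\to\infty$,*

$$E(\hat\beta-\mathcal D_m\mid\mathbf X)=B_{n,T}+H^{-1}O_p(h^2/\sqrt N),\tag{4}$$

$$B_{n,T}=B+H^{-1}\{o(h^3)+O(h^2/\lambda)\},\tag{5}$$

$$\operatorname{var}(\hat\beta\mid\mathbf X)=N^{-1}H^{-1}\{V+o_p(1)\}H^{-1}.\tag{6}$$

*If Assumption B also holds, then*

$$\sqrt N\,H(\hat\beta-\mathcal D_m-B_{n,T})\rightsquigarrow\mathcal N(0,V).\tag{7}$$

The term $O(h^2/\lambda)$ in (5) is the cost of estimating the fixed effects. When it is negligible, the result takes the form given in [10], with $B$ in place of $B_0$.

**Corollary 1.** *Let Assumption A hold. Suppose that either (i) $\lambda h\to\infty$, or (ii) $X_{i,t}$ is independent over $t$ and $m$ is three times differentiable at $x$. If $Nh^2\to\infty$, then*

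$$E(\hat\beta-\mathcal D_m\mid\mathbf X)=B+H^{-1}o_p(h^3).$$

*If Assumption B holds and $\sqrt Nh^3=O(1)$, then (7) holds with $B$ in place of $B_{n,T}$.*

Both conditions on $N$ are also used in [10]. The remainder $H^{-1}o_p(h^3)$ is $o_p(h^2)$ whenever $H$ has bounded condition number, and in particular when $H=hI_d$.

If $d=1$ and $m'''(x)$ exists, then with $k_j=\int z^jK(z)\,dz$, formula (3) becomes the usual bias of a local linear slope,

$$B=h^2\Big\{\frac{k_4-k_2^2}{2k_2}\,\frac{m''(x)f'(x)}{f(x)}+\frac{k_4}{6k_2}\,m'''(x)\Big\}+o(h^2).$$

## 4. Discussion

The following examples account for the differences between Theorem 1 and the printed statement. In all three, $d=1$, $x=0$, $\eta_i=0$ and $Nh^6\to1$. Each satisfies all the assumptions of [10]. These include its condition (viii), which asks for integers $s\to\infty$ with $s=o(\sqrt N)$ and $(nT/|H|)^{1/2}\alpha(s)\to0$.

**Example 1** (*The printed bias is incorrect*). Let $K=\frac12\mathbf 1_{[-1,1]}$, $n=T$ and $h=T^{-2/7}$, so that $\lambda h\to\infty$. Let the covariates be iid, and let the errors be iid standard normal and independent of them.

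Take $f$ uniform on $[-1,1]$ and $m(v)=v^3$. Then $B_0=0$ but $B=3h^2/5$. By Corollary 1,

$$\sqrt Nh(\hat\beta-\mathcal D_m-B_0)\rightsquigarrow\mathcal N(3/5,V),$$

whereas [10] asserts that the limit has mean zero. Next take $f(v)=(1+v)/2$ on $[-1,1]$ and $m(v)=v^2$. Then $B_0=3h^2/5$ but $B=4h^2/15$.

Thus both added terms in (3) are needed. In [10], the first is lost when a product of two local averages is discarded. The second is lost when the intermediate point in Taylor's formula is treated as constant.

**Example 2** (*Mixing of the covariates is not enough*). There are iid covariates, bounded stationary errors and a kernel such that, with $m=0$, we have $\sqrt Nh\hat\beta\to0$ in probability although $V>0$. Hence Assumption B cannot simply be deleted, whichever nonrandom centre is used.

**Example 3** (*The incidental parameter term matters*). For every $\theta\in(0,1)$, there is a model satisfying Assumptions A and B, with $m(v)=v^2$ and $\lambda\sim h^{-\theta}$, in which $B=B_0=0$ but $\limsup B_{n,T}/h^2<0$. Hence the last term of (5) cannot be deleted. Nor can condition (i) of Corollary 1 be weakened to $\lambda h^{\theta'}\to\infty$ for any $\theta'<1$.

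The constructions for Examples 2 and 3 are at the end of the Appendix. They play no part in the proof of Theorem 1.

## 5. Conclusions

The local within estimator has the variance found in [10]. Under joint mixing it is also asymptotically normal, whatever the ratio of $n$ to $T$. Its bias is that of an ordinary local linear slope, plus an incidental parameter term that can matter under serial dependence when each individual has few observations near $x$. The proof rests on identity (2) and Lemma 1 below.

## Appendix

Throughout, $n$ and $T$ are large, and $C$ denotes constants that do not depend on $i,s,t,n,T$. Fix a closed ball centred at the origin that contains the support of $K$. Let $\|g\|_\infty$ be the supremum of $|g|$ on this ball, and let $I_{i,t}$ indicate that $Z_{i,t}$ lies in it. By Assumption A,

$$E(I_{i,t})\le C|H|,\qquad E(I_{i,s}I_{i,t})\le C|H|^2\quad(s\neq t).\tag{A.1}$$

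Since $\alpha$ is nonincreasing, $\ell^2\alpha(\ell)^{1-2/\delta}\le2\sum_{k\le\ell}k\,\alpha(k)^{1-2/\delta}\le C$. Thus $\alpha(\ell)^{1/2}\le C\ell^{-\delta/(\delta-2)}$, which is summable. Dominated convergence gives

$$\varepsilon_H=\sum_{\ell\ge1}\min\{|H|,\alpha(\ell)^{1/2}\}\to0.$$

For complex variables we write $\operatorname{cov}(U,W)=E(UW)-E(U)E(W)$. Theorem A.5 of [5] states that $|\operatorname{cov}(U,W)|\le4M^2\alpha$ if $U$ and $W$ are real, bounded by $M$, and measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$. For complex variables the constant 4 becomes 16.

**Lemma 1.** *Let Assumption A hold, fix $i$, and let $1\le s<t\le T$. Let $U$ and $W$ be complex functions of $(X_{i,k})_{k\le s}$ and $(X_{i,k})_{k\ge t}$, respectively, with $|U|\le I_{i,s}$ and $|W|\le I_{i,t}$. Then*

$$|\operatorname{cov}(U,W)|\le C|H|\min\{|H|,\alpha(t-s)^{1/2}\}.$$

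*If Assumption B also holds, the same bound, with the joint coefficient $\alpha$, holds for functions of $(X_{i,k},u_{i,k})_{k\le s}$ and $(X_{i,k},u_{i,k})_{k\ge t}$ with $|U|\le I_{i,s}|u_{i,s}|$ and $|W|\le I_{i,t}|u_{i,t}|$.*

**Proof.** Put $\zeta_k=1$ in the first case and $\zeta_k=|u_{i,k}|$ in the second, so that $E(\zeta_k^4\mid X_i)\le C$. Conditioning on $X_i$ and using (A.1) gives $E|UW|+E|U|\,E|W|\le C|H|^2$, which is the first bound.

For the second, take $M>0$ and put $U'=U\mathbf 1(\zeta_s\le M)$ and $W'=W\mathbf 1(\zeta_t\le M)$. Then

$$|UW-U'W'|\le I_{i,s}I_{i,t}(\zeta_s^4+\zeta_t^4)/M^2,$$

and the right side has mean at most $C|H|^2/M^2$. The same is true when $(W,\zeta_t,I_{i,t})$ is replaced by an independent copy, which handles the product of the means. Therefore

$$|\operatorname{cov}(U,W)|\le16M^2\alpha(t-s)+C|H|^2/M^2.$$

The infimum over $M$ is at most $C|H|\alpha(t-s)^{1/2}$. $\square$

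Summing over $s$ and $t$, with (A.1) for the diagonal terms, we obtain for every bounded measurable $g$

$$\operatorname{var}\Big\{\sum_tK_{i,t}\,g(Z_{i,t})\Big\}\le C\lambda\|g\|_\infty^2.\tag{A.2}$$

In particular, $\operatorname{var}(S_i)\le C\lambda$ and $E\|D_i\|^2\le C\lambda$. Note also that $E(S_i)/\lambda\to f(x)>0$.

**Lemma 2.** *Let Assumption A hold. For a bounded measurable $g$, which may depend on $n$ and $T$, let $Q(g)=N^{-1}\sum_{i,t}a_{i,t}\,g(Z_{i,t})$. Then*

$$E\|Q(g)-EQ(g)\|^2\le C\|g\|_\infty^2/N,$$

$$EQ(g)=\int(z-\mu)g(z)K(z)f(x+Hz)\,dz+O(\|g\|_\infty/\lambda).$$

**Proof.** We may assume $\|g\|_\infty=1$. Put $\bar g_i=\sum_tw_{i,t}\,g(Z_{i,t})$, so that $|\bar g_i|\le1$. By (2),

$$\sum_ta_{i,t}\,g(Z_{i,t})=\sum_ta^0_{i,t}\,g(Z_{i,t})-D_i\bar g_i.\tag{A.3}$$

Both terms on the right have variance $O(\lambda)$ by (A.2). Independence across $i$ gives the first claim.

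The first term on the right has mean $\lambda$ times the stated integral, so it remains to show that $E(D_i\bar g_i)=O(1)$. Let $\gamma=E\{K_{i,t}\,g(Z_{i,t})\}/E(K_{i,t})$. Whether or not $S_i=0$,

$$E(S_i)(\bar g_i-\gamma)=\sum_tK_{i,t}\{g(Z_{i,t})-\gamma\}-(S_i-ES_i)(\bar g_i-\gamma).$$

The sum has mean zero and $|\bar g_i-\gamma|\le2$, so the right side has second moment $O(\lambda)$ by (A.2). Hence $E(\bar g_i-\gamma)^2\le C/\lambda$. Since $E(D_i)=0$, the Cauchy–Schwarz inequality gives

$$\|E(D_i\bar g_i)\|=\|E\{D_i(\bar g_i-\gamma)\}\|\le C.\tag{A.4}$$

This proves the second claim. $\square$

Now let $e^0=N^{-1}\sum_{i,t}a^0_{i,t}u_{i,t}$ and $\Omega=\sigma^2(x)f(x)\kappa_{22}$. Since $\mu\to0$,

$$\frac1N\sum_{i,t}E(a^0_{i,t}a^{0\top}_{i,t}u_{i,t}^2)=\int(z-\mu)(z-\mu)^\top K^2(z)\,(\sigma^2f)(x+Hz)\,dz\to\Omega.\tag{A.5}$$

**Lemma 3.** *Under Assumptions A and B, $\sqrt Ne^0\rightsquigarrow\mathcal N(0,\Omega)$.*

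**Proof.** Fix a nonzero $c\in\mathbb R^d$, and put

$$Y_{i,t}=c^\top a^0_{i,t}u_{i,t}/\sqrt N,\qquad\xi_{i,t}=\exp(\sqrt{-1}\,Y_{i,t}),\qquad P_{i,t}=\xi_{i,1}\cdots\xi_{i,t},\qquad P_{i,0}=1.$$

We have

$$EP_{i,t}=EP_{i,t-1}\,E\xi_{i,t}+\operatorname{cov}(P_{i,t-1},\xi_{i,t}),\qquad P_{i,t-1}=1+\sum_{s<t}P_{i,s-1}(\xi_{i,s}-1).$$

Iterating the first identity and inserting the second gives

$$\Big|EP_{i,T}-\prod_tE\xi_{i,t}\Big|\le\sum_{1\le s<t\le T}\big|\operatorname{cov}\{P_{i,s-1}(\xi_{i,s}-1),\,\xi_{i,t}-1\}\big|.$$

Because $|P_{i,s-1}|=1$ and $|\xi_{i,t}-1|\le CI_{i,t}|u_{i,t}|/\sqrt N$, Lemma 1 bounds the right side by $CT|H|\varepsilon_H/N=C\varepsilon_H/n$. The individuals are independent and all factors have modulus at most one, so

$$\Big|E\prod_{i,t}\xi_{i,t}-\prod_{i,t}E\xi_{i,t}\Big|\le C\varepsilon_H\to0.$$

The second product is the characteristic function, at 1, of a sum of independent copies of the $Y_{i,t}$. These have mean zero, and the sum of their variances tends to $c^\top\Omega c$ by (A.5). Their fourth moments sum to at most $CnT|H|/N^2=C/N\to0$. By Lyapunov's theorem, the product tends to $\exp(-c^\top\Omega c/2)$. $\square$

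**Proof of Theorem 1.** Let $q(z)=z^\top H\mathcal H_mHz/2$. Uniformly on the ball, Taylor's formula gives $r=q+o(h^2)$ and $f(x+Hz)=f(x)+z^\top H\mathcal D_f+O(h^2)$. It follows that $\mu=\kappa_{21}H\mathcal D_f/f(x)+O(h^2)$, and hence

$$(z-\mu)f(x+Hz)=f(x)z+(zz^\top-\kappa_{21})H\mathcal D_f+O(h^2).$$

Apply Lemma 2 to the coordinate functions and to $r$, recalling that the odd moments of $K$ vanish. This yields

$$A-EA=O_p(1/\sqrt N),\qquad b-Eb=O_p(h^2/\sqrt N),\qquad EA=f(x)\kappa_{21}+O(h^2+1/\lambda),$$

$$Eb=f(x)\int z\,r(z)K(z)\,dz+\Big\{\int(zz^\top-\kappa_{21})q(z)K(z)\,dz\Big\}H\mathcal D_f+o(h^3)+O(h^2/\lambda).\tag{A.6}$$

*Bias.* By (1), $HE(\hat\beta-\mathcal D_m\mid\mathbf X)=A^{-1}b$. The matrix $f(x)\kappa_{21}$ is positive definite and $Eb=O(h^2)$, so

$$A^{-1}b=(EA)^{-1}Eb+O_p(h^2/\sqrt N),\qquad(EA)^{-1}Eb=\{f(x)\kappa_{21}\}^{-1}Eb+O(h^4+h^2/\lambda).$$

The first equation is (4). The two explicit terms in (A.6) add up to $f(x)\kappa_{21}HB$, so the second equation gives (5).

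*Variance.* Let $\sigma_{i,t}^2=E(u_{i,t}^2\mid X_i)\le C$. Then

$$\operatorname{var}(\sqrt Ne\mid\mathbf X)=\frac1N\sum_{i,t}a_{i,t}a_{i,t}^\top\sigma_{i,t}^2.$$

The weights $a_{i,t}$ and $a^0_{i,t}$ are bounded, and by (2),

$$\frac1N\sum_{i,t}E\|a_{i,t}-a^0_{i,t}\|\le\frac1N\sum_iE\|D_i\|\le\frac C{\sqrt\lambda}\to0.\tag{A.7}$$

Replacing $a_{i,t}$ by $a^0_{i,t}$ therefore changes the conditional variance by $o_p(1)$. After this replacement it is an average of $n$ independent matrices with norms at most $CS_i/\lambda$, and hence with bounded second moments. Its mean is (A.5), so it tends to $\Omega$ in probability by Chebyshev's inequality. Since $A\to f(x)\kappa_{21}$ in probability, (1) gives (6).

*Normality.* The errors are conditionally uncorrelated and the weights are bounded, so (A.7) gives

$$E\|\sqrt N(e-e^0)\|^2\le\frac CN\sum_{i,t}E\|a_{i,t}-a^0_{i,t}\|^2\to0.$$

By (1) and (4), still under Assumption A alone,

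$$\sqrt NH(\hat\beta-\mathcal D_m-B_{n,T})=A^{-1}\sqrt Ne^0+o_p(1).\tag{A.8}$$

Under Assumption B, Lemma 3 and Slutsky's theorem give (7). $\square$

**Proof of Corollary 1.** By Theorem 1, it suffices to show that $H(B_{n,T}-B)=o(h^3)$. In case (i), this follows from (5).

In case (ii), $r=q+O(h^3)$ and $HB=O(h^3)$. By (A.4), the function $r-q$ contributes $O(h^3/\lambda)$ to the last term of (A.6). Since $EA\to f(x)\kappa_{21}$, it remains to show that $E\{D_i(\bar g_i-\gamma)\}=o(\lambda h^3)$ for $g=q$.

The function $K(z)-K(-z)$ has compact support and is orthogonal to all polynomials, so $K$ is even almost everywhere. With the other periods held fixed, $K_{i,t}(\bar g_i-\gamma)$ is therefore an even function of $Z_{i,t}$. The density of $Z_{i,t}$ changes by a factor $1+O(h)$ under $z\mapsto-z$, and $\mu=O(h)$. Hence

$$\|E\{a^0_{i,t}(\bar g_i-\gamma)\}\|\le Ch\,E(K_{i,t}|\bar g_i-\gamma|).$$

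The sum of these bounds over $t$ is $Ch\,E|\sum_tK_{i,t}\{q(Z_{i,t})-\gamma\}|$, which is $O(h^3\sqrt\lambda)$ by (A.2). $\square$

**Proof of Example 2.** Let the covariates be iid uniform on $[-1,1]$. Let $K(z)=c_0/|z|$ for $1/2<|z|\le1$ and zero elsewhere, with $c_0=1/(2\ln2)$. For $k\ge0$, let $R_k=\{v:2^{-k-1}<|v|\le2^{-k}\}$.

Take angles $\phi_{i,k}$ and $\omega_{i,k}$ that are iid uniform on $[0,2\pi]$ and independent of the covariates. Number the visits of individual $i$ to $R_k$ consecutively, with visit 1 the first after time 0. If visit $j$ occurs at time $t$, set

$$u_{i,t}=\sqrt2\,\operatorname{sgn}(X_{i,t})\cos(\phi_{i,k}+j\omega_{i,k}).$$

The sequence $\sqrt2\cos(\phi+j\omega)$, $j\in\mathbb Z$, is stationary, centred and orthonormal. A shift of time only shifts each visit counter by an amount determined by the covariates, so $(X_{i,t},u_{i,t})$ is stationary. All the assumptions of [10] hold, with $\sigma^2=1$ and $\alpha=0$.

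Take $h=2^{-k}$, $n=2^k$ and $T=2^{6k}$, so that $N=2^{6k}$. Then $\mu=0$. If $J\le T$ is the number of visits of individual $i$ to $R_k$ in the sample, summing a geometric series gives

$$\Big|\sum_ta^0_{i,t}u_{i,t}\Big|=\sqrt2c_0\Big|\sum_{j=1}^J\cos(\phi_{i,k}+j\omega_{i,k})\Big|\le C\min\{T,1/|\sin(\omega_{i,k}/2)|\}.$$

The right side has mean $O(\ln T)$, so $E|\sqrt Ne^0|\le Cn\ln T/\sqrt N\to0$. As $m=0$, we have $B_{n,T}=0$, and (A.8) gives the claim. $\square$

**Proof of Example 3.** Fix $\rho\in(\theta,1)$. Use the kernel and errors of Example 1, and let $m(v)=v^2$. For $k\ge2$, put

$$h=2^{-2^k},\qquad T=\lceil h^{-1-\theta}\rceil,\qquad n=n_k=\lceil h^{\theta-6}\rceil,\qquad L=\lceil h^{-\rho}\rceil,$$

and let $n_1=0$. For each individual with $n_{k-1}<i\le n_k$, mark every integer date independently with probability $h^2/L$. Call $t$ *special* if one of $t-L+1,\dots,t$ is marked. This has probability $p\le h^2$, with $p\sim h^2$.

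Given the marks, draw the $X_{i,t}$ independently. They are uniform on $[3h/4,h]$ at special dates. At other dates they have density

$$\{1/2-(4p/h)\mathbf 1_{[3h/4,h]}\}/(1-p)$$

on $[-1,1]$, which lies in $[0,1]$ and equals $1/2+O(h)$.

Every $X_{i,t}$ is then uniform on $[-1,1]$, so $\mu=0$ and $B=B_0=0$. The pair densities are at most $p(4/h)^2+2p(4/h)+1\le18$.

Erasing the marks at dates $t\le0$ makes the process from date $\ell\ge1$ onward independent of the original process up to date 0. The erasure alters that future with probability at most $h^2\mathbf 1(\ell<L)\le\ell^{-2/\rho}$. Thus $\alpha(\ell)\le2\ell^{-2/\rho}$, with or without the errors included. Assumptions A and B hold for large $\delta$, and condition (viii) of [10] holds with $s=\lceil h^{-2}\rceil$.

Among the sample dates with $|Z_{i,t}|\le1$, let $\nu$ be the number of special dates and $\nu'$ the number of others. With sums over these $\nu+\nu'$ dates, put

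$$F_i=\frac{(\sum Z_{i,t})\{\sum(Z_{i,t}^2-1/3)\}}{\nu+\nu'},$$

and $F_i=0$ if there are none. By (A.3), $Eb=-h^2(2N)^{-1}\sum_iEF_i$.

Let $n_{k-1}<i\le n_k$. If $\nu\ge10\nu'$, both sums in the numerator are at least $\nu/10$, so $F_i\ge\nu/110$. Otherwise $|F_i|\le\nu+\nu'\le11\nu'$. In either case, $F_i\ge\nu/110-12\nu'$. Given the marks, $\nu'$ has mean at most $2\lambda$. Also, $\Pr(\nu\ge1)\le(T+L)h^2/L\le2\lambda h/L$. Since $\lambda/L\to0$,

$$E\{F_i\mathbf 1(\nu\ge1)\}\ge Tp/110-48\lambda^2h/L=\lambda h\{1/110+o(1)\}.$$

Given $\nu=0$ and $\nu'$, the $Z_{i,t}$ in the sums are iid with density $1/2+O(h)$ on $[-1,1]$. Each of $Z$, $Z^2-1/3$ and $Z(Z^2-1/3)$ then has mean $O(h)$. Hence

$$E\{F_i\mathbf 1(\nu=0)\}=O(h+\lambda h^2)=o(\lambda h).$$

Finally, each individual with $i\le n_{k-1}$ has $EF_i=O(1)$ by (A.4), and $n_{k-1}/n_k=O(h^2)=o(\lambda h)$. It follows that $Eb\le-h^3\{1/220+o(1)\}$. Since $EA\to1/6$, we conclude that $\limsup B_{n,T}/h^2<0$. $\square$

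## References

[1] J.-M. Bardet, P. Doukhan, G. Lang, N. Ragache, Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Stat.* 12 (2008) 154–172.

[2] L. Chen, Nonparametric quantile regressions for panel data models with large $T$, arXiv:1911.01824, 2020.

[3] C. Coulon-Prieur, P. Doukhan, A triangular central limit theorem under a new weak dependence condition, *Statist. Probab. Lett.* 47 (2000) 61–68.

[4] M. El Machkouri, Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, *Stat. Inference Stoch. Process.* 14 (2011) 73–84.

[5] P. Hall, C.C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[6] D.J. Henderson, R.J. Carroll, Q. Li, Nonparametric estimation and testing of fixed effects panel data models, *J. Econometrics* 144 (2008) 257–275.

[7] N. Herrndorf, Stationary strongly mixing sequences not satisfying the central limit theorem, *Ann. Probab.* 11 (1983) 809–813.

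[8] S. Janson, Some pairwise independent sequences for which the central limit theorem fails, *Stochastics* 23 (1988) 439–448.

[9] Y. Lee, Nonparametric estimation of dynamic panel models with fixed effects, *Econometric Theory* 30 (2014) 1315–1347.

[10] Y. Lee, D. Mukherjee, A. Ullah, Nonparametric estimation of the marginal effect in fixed-effect panel data models, *J. Multivariate Anal.* 171 (2019) 53–67.

[11] Z.-Q. Lu, Multivariate locally weighted polynomial fitting and partial derivative estimation, *J. Multivariate Anal.* 59 (1996) 187–205.

[12] E. Masry, J. Fan, Local polynomial estimation of regression functions for mixing processes, *Scand. J. Stat.* 24 (1997) 165–179.

[13] C.M. Newman, Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.* 74 (1980) 119–128.

[14] E. Rio, About the Lindeberg method for strongly mixing sequences, *ESAIM Probab. Stat.* 1 (1995) 35–61.

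[15] D. Ruppert, M.P. Wand, Multivariate locally weighted least squares regression, *Ann. Statist.* 22 (1994) 1346–1370.

[16] L. Su, A. Ullah, Profile likelihood estimation of partially linear panel data models with fixed effects, *Econom. Lett.* 92 (2006) 75–81.
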